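# An optimal-order bound on the switching-steps that randomize any bipartite network to fixed accuracy per edge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Null models that preserve alteration counts are simulated by rewiring a bipartite network with the switching-algorithm. A mean-field calculation of Gobbi *et al.* (2014) suggests a run length of order $M\ln M$ for a network with $M$ edges. The rigorous bounds of this order that are known to us require small degrees.

**Results:** We prove that, for every $\varepsilon>0$, $C(\varepsilon)M\ln M$ switching-steps suffice on every bipartite network with $M\ge C(\varepsilon)$ edges, in the following sense. The relative entropy of the output with respect to the uniform null model is at most $\varepsilon M$, and its overlap with the input is on average within $\varepsilon M$ of the null mean. Nothing is assumed about degrees or density. The order $M\ln M$ is optimal for small fixed $\varepsilon$, and the mean-field run length can leave an error of $M/48$ edges. The constant $C(\varepsilon)$ is not explicit, and we do not claim convergence in total variation.

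## 1 INTRODUCTION

Tests for mutual exclusivity of cancer mutations compare a binary sample-by-gene matrix with random matrices that have the same row and column sums (Ciriello *et al.*, 2012). The matrix is viewed as a bipartite network, and the switching-algorithm repeatedly exchanges the endpoints of two random edges. The user must decide how many steps to perform.

Milo *et al.* (2003) recommended $100M$ steps on empirical grounds. Gobbi *et al.* (2014) followed the number of edges shared by the original and the rewired network, which determines their Jaccard index. Their mean-field recursion comes within one edge of its fixed point after

$$N=\frac{M}{2(1-d)}\ln\big((1-d)M\big)\tag{1}$$

steps, where $d$ is the edge density. That recursion does not involve the node degrees.

Rigorous work has concentrated on total variation. Tikhomirov and Youssef (2024) proved mixing in $O(M\ln M)$ steps for regular bipartite graphs of fixed degree. For simple graphs of maximum degree $\Delta$, Robertson (2026) proved the bound $O(\Delta^2M\ln M)$ when $M\ge C\Delta^8$. Kortchemski *et al.* (2026) proved cutoff for the table of type counts of a constrained matching with a fixed number of types. For arbitrary bipartite degrees, Fu *et al.* (2026) settled the conjecture of Kannan *et al.* (1999). Their spectral gap gives relaxation time $O(M^2)$ and mixing time $O(M^3\ln M)$ for the lazy switching-algorithm.

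Here we analyse the true chain, from any starting network and for all degrees, at a fixed accuracy per edge. We show that

(i) the relative entropy per edge is small after $O(M\ln M)$ steps;

(ii) the Jaccard index is then close to its true null value;

(iii) this order is optimal, and the constant in (1) is too small in general.

## 2 METHODS

Let $G$ have $M$ edges, and discard its isolated nodes. Let $\Omega$ be the set of 0–1 matrices with the margins of $G$, and $\pi$ the uniform law on $\Omega$. A *switching-step* picks two distinct ones $(i,j),(k,l)$ uniformly. If $(i,l)$ and $(k,j)$ are zeros, it flips these four cells. We write $X\sim X'$ if two matrices differ by such a *switch*.

Let $\mu_k$ be the law after $k$ steps from $G$. With $H$ denoting entropy, put $\mathrm{KL}(\mu)=\ln|\Omega|-H(\mu)$. Let $\mathrm{ov}(X)$ be the number of edges shared by $X$ and $G$, and let $\overline{\mathrm{ov}}=\mathbb E_\pi\mathrm{ov}$.

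**Theorem 1.** *For every $\varepsilon>0$ there is $C$ such that, for every bipartite network with $M\ge C$ edges and every $k\ge CM\ln M$,*

$$\mathrm{KL}(\mu_k)\le\varepsilon M\qquad\text{and}\qquad\mathbb E_{\mu_k}|\mathrm{ov}-\overline{\mathrm{ov}}|\le\varepsilon M.$$

The Jaccard index $\mathrm{ov}/(2M-\mathrm{ov})$ is then on average within $2\varepsilon$ of $\overline{\mathrm{ov}}/(2M-\overline{\mathrm{ov}})$.

**Theorem 2.** *For every integer $q\ge1$ there are networks with $M\to\infty$ and $d\to0$ such that $\mathbb E_{\mu_k}\mathrm{ov}-\overline{\mathrm{ov}}\ge M/(12q)$ for all $k\le q^2M\ln M/24$.*

For $q=4$ this range contains the run length (1).

### 2.1 Entropy production

Put $\Psi(a,b)=a\ln(a/b)-a+b$, which is nonnegative and subadditive, and $\psi(z)=\Psi(z,1)$. For $0<\delta\le1$, summing over ordered pairs, define

$$\mathcal D(\mu)=\sum_{X\sim X'}\Psi(\mu(X),\mu(X')),\qquad\mathcal X_\delta(\mu)=\sum_{X\sim X'}\big(\mu(X)-(1+\delta)\mu(X')\big)_+ .$$

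Convexity of $\psi$ gives $\mathcal X_\delta\le\mathcal D/\ln(1+\delta)$. Our aim is to bound $\mathrm{KL}$ in terms of $\mathcal D$. The norm $\|\cdot\|$ on laws is total variation. Constants may change from line to line and never depend on the network.

### 2.2 Scales, core and pool

Sort the rows so that their degrees satisfy $r_1\ge r_2\ge\cdots$, with $r_i=0$ beyond the last row. Let $c_j$ be the column degrees. Row $i$ has *scale* $s(i)=\lfloor\log_2i\rfloor$, and column $j$ has scale $t(j)=\lfloor\log_2c_j\rfloor$. Both lie in $[0,L]$, where $L=\lfloor\log_2M\rfloor$.

For a parameter $A\in(0,M]$ and $s\in\mathbb Z$, put

$$m_s=A+\sum_{u=0}^L2^{-|s-u|/2}\Big(2^ur_{2^u}+\sum_{t(j)=u}c_j\Big),\qquad b_s=2^{-s}m_s,\qquad\bar M=18M+A(L+1).$$

We use the following facts freely. The last follows from $\sum_u2^ur_{2^u}\le2M$.

- Rows of scale at least $s\ge0$ have degree at most $b_s$. For every $s$, at most $b_s$ columns have scale at least $s$.
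- The rows of scale $s$ hold at most $m_s$ ones, and so do the columns of scale $s$.
- $m_u\le2^{|s-u|/2}m_s$.
- The sum of $m_s$ over any $L+1$ distinct scales is at most $\bar M$.

Let $F_s(X)$ count the ones with $s(i)\ge s$ and $t(j)<s$. The margins determine the difference between the numbers of ones in any two opposite quadrants. The quadrant opposite to this one has at most $m_s$ cells. Hence $K_s\le F_s\le K_s+m_s$, where $K_s=\min_\Omega F_s$. Given $\Lambda\ge16$, call $s$ *crowded* if $K_s>\Lambda m_s$.

Given an integer $g\ge6$, the *pool* is the set of cells with $t(j)\le s(i)-g$. The other cells form the *core*. Column $j$ has at most $2^gc_j$ core cells, so there are at most $2^gM$ in all.

### 2.3 Two tools

The first is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be functions of $X$. Draw independent uniform indices, called pivots. Let $\mathcal F_q$ be generated by initial information $\mathcal F_0$, the first $q$ pivots and their values. Let $q$ be uniform on $\{0,\dots,T-1\}$. For $f(X)$ and $f_a(\xi_a)$ with values in $[0,1]$,*

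$$\mathbb E\,\frac1n\sum_a|\mathrm{Cov}(f,f_a\mid\mathcal F_q)|\le T^{-1/2}.$$

*Proof.* The left side is at most $\mathbb E\,|\mathbb E[f|\mathcal F_{q+1}]-\mathbb E[f|\mathcal F_q]|$. The mean squares of these martingale increments sum to at most 1. ∎

We regard a real matrix as a flow. Positive entries go from row to column, and negative entries from column to row. Its *divergence* is the sum of the absolute values of its margins.

**Lemma 2.** *A flow $f$ of divergence at most $\omega$ is a sum $f^\circ+f^*$ of flows whose signs agree with those of $f$, where $f^\circ$ has zero margins and $f^*$ is acyclic. For nonnegative vectors $\rho,\kappa$,*

$$\sum_{i,j}\min(|f^*_{ij}|,\rho_i\kappa_j)\le2\sqrt{\omega\|\rho\|_1\|\kappa\|_1}.$$

*Proof.* Remove directed cycles until none remains, and order the nodes topologically. Each cut of this order carries at most $\omega/2$. For $K>0$, cut before and after every row at which the cumulative $\rho$-weight reaches a new multiple of $\|\rho\|_1/K$. Arcs crossing a cut contribute at most $K\omega$, and the others at most $\|\rho\|_1\|\kappa\|_1/K$. Optimize $K$. ∎

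## 3 RESULTS

Section 3.1 treats the pool, given the core. Sections 3.2–3.4 show that a law with small $\mathcal X_\delta$ resembles $\pi$ on the core. Section 3.5 combines the two parts, and Section 3.6 proves optimality.

### 3.1 Entropy of the pool

Let $Y_s$ count the ones in core cells of rows of scale $s$.

**Lemma 3.** *For every law $\mu$,*

$$\sum_{s\text{ crowded}}\mathbb E_\mu Y_s\,\ln(2K_s/m_s)\le C_g\Lambda^{-1/3}\bar M+C\mathcal X_\delta/A.$$

*Proof.* Choose $h$ with $2^h\le K_s/(8m_s)<2^{h+1}$. In the rows of scale $s$, at most $2^{-h/2}m_s$ cells have $t(j)\ge s+h$.

Take a one $(i,j)$ in these rows with $t(j)<s+h$. It can be switched with each one $(k,l)$ counted by $F_s$, unless $X_{il}=1$ or $X_{kj}=1$. There are at most $r_i2^s+c_jb_s\le K_s/2$ exceptions. Conversely, at most $r_ic_j$ switches of any matrix create $(i,j)$. Therefore

$$\tfrac12K_s\,\mu(X_{ij}=1)\le2r_ic_j+\mathcal X^{ij},$$

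where $\mathcal X^{ij}$ is the part of $\mathcal X_\delta$ due to switches that remove $(i,j)$. Summing over core cells gives

$$\mathbb E_\mu Y_s\le C_gm_s\sqrt{m_s/K_s}+\frac2{K_s}\sum_{s(i)=s}\sum_j\mathcal X^{ij}.$$

Finally, $\ln(2K_s/m_s)/K_s\le1/A$ and $\sum_{i,j}\mathcal X^{ij}=2\mathcal X_\delta$. ∎

The core determines the margins $\rho_i,\kappa_j$ of the pool. Give each node that many stubs, and match the row stubs in row order, using pool cells only. Let $R_s=\sum_{s(i)=s}\rho_i$. Let $P_s$ be the number of column stubs available when scale $s$ begins, that is, the number of ones with $s(i)\ge s$ and $t(j)\le s-g$. As for permutations with one-sided restrictions (Diaconis *et al.*, 2001), the number of completions of the core is at most

$$W=\frac{\prod_sP_s!/(P_s-R_s)!}{\prod_i\rho_i!\prod_j\kappa_j!}.$$

The next proof adapts the chain rule used for random transpositions by Gao and Quastel (2003) and Goel (2004). We shall need

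$$\sum_{k=1}^n\ln(B/k)\le n\ln(eB/n)\le2\sqrt{nB}.\tag{2}$$

**Lemma 4.** $H_\mu(X\mid\mathrm{core})\ge\mathbb E_\mu\ln W-C2^{-g/4}\bar M-C_g\mathcal D/A$.

*Proof.* Since $\Psi$ is homogeneous, we may fix the core. Lift $\mu$ to a law $\tilde\mu$ on stub matchings by labelling stubs uniformly. At a step of the matching, let $n$ be the number of available stubs and $p$ the conditional probability of the choice made. By the chain rule, $\ln W-H(\mu)=\mathbb E\sum_{\rm steps}\ln(np)$. Put $\eta=2^{-g/2}$ and $A'=\eta^2A$.

Suppose that row $i$, of scale $s$, chooses a stub $y$ of column $j$, of scale $t$. For $v\le s-g$, let $n_v$ count the available stubs of scale at most $v$, and put $\beta_v=4b_s2^v$. Exchanging the partners of $y$ and of such a stub $y'$ is a switch, unless the column of $y'$ is adjacent to $i$ or its partner row is adjacent to $j$. For $v\ge t$ there are at most $\beta_v$ exceptions. So at least

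$$V=\max_{t\le v\le s-g}(n_v-\beta_v)$$

exchanges are switches. The number $V$ depends only on the past and on $y$.

Fix the step, the past and $y$, and consider all pairs formed by a matching and one of these switches. The $\tilde\mu$-weights before switching sum to at least $pV\Pr(\text{past})$. The switched matchings are distinct, so their weights sum to at most $\Pr(\text{past})$. If $pV\ge1$, subadditivity shows that these pairs contribute at least $\psi(pV)\Pr(\text{past})$ to $\mathcal D$. No switch is counted at two steps.

For $z=e^u\ge1$ we have $\psi(z)/z\ge u^2/(2+u)$, so $\ln z\le\eta+3\psi(z)/(\eta z)$. Hence

$$\mathbb E\sum_{\text{steps}:\,V\ge A'}\ln_+(pV)\le\eta M+3\mathcal D/(\eta A').\tag{3}$$

Call a step *late* if $n<\eta m_s$. At the other steps $V\ge(1-4\eta)n\ge A'$, so $\ln(np)\le8\eta+\ln(pV)$ and (3) applies.

Scale $s$ has at most $\eta m_s$ late steps. For these, put $V^*=\max(V,\beta_t)$ and use $\ln(np)\le\ln(m_s/V^*)+\ln(pV^*)$.

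At most $2z$ steps of scale $s$ have $V^*\le z$. Indeed, take the largest $v\le s-g$ with $\beta_v\le z$. Each such step has $n_v\le2z$ and decreases $n_v$. By (2), the terms $\ln(m_s/V^*)$ therefore total at most $C\sqrt\eta\,\bar M$.

If $V^*=V\ge A'$, the term $\ln(pV^*)$ is covered by (3). Otherwise let $\rho',\kappa'$ count the unmatched stubs of $i$ and $j$ before the step. Stubs of one node are exchangeable and there are no double edges, so $p\le1/(\rho'\kappa')$. Thus

$$\ln(pV^*)\le\ln(2b_s/\rho')+\ln(2^{t+1}/\kappa')+\ln(V^*/\beta_t).$$

The values $\rho'$ within a row are distinct, as are the values $\kappa'$ within a column. By (2) and Cauchy–Schwarz, the first two terms total at most $C\sqrt\eta\,\bar M$.

The third term vanishes unless $\beta_t<V<A'$. It is then at most the number of $v\ge t$ with $\beta_v\le A'$. Each such $v$ satisfies $v\le s-g$ and $n_v\le2A'$. The step decreases $n_v$, which never increases again. So each $v$ is counted at most $2A'$ times in the whole process, for a total of at most $2A'(L+1)\le2\eta^2\bar M$. ∎

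**Lemma 5.** *Let $\Lambda$ be large in terms of $g$. If $X,X'\in\Omega$ differ in $z$ core cells, then*

$$\ln W(X')-\ln W(X)\le C_{g,\Lambda}\,z^{1/4}\bar M^{3/4}+\sum_{s\text{ crowded}}Y_s(X)\ln(2K_s/m_s).$$

*Proof.* Each of the vectors $(\rho_i),(\kappa_j),(R_s)$ changes by at most $z$ in $\ell_1$. By the opposite-quadrant identity, a core cell affects $P_s$ only for $s(i)<s<t(j)+g$. Also $\sum_{\rm core}(|t(j)-s(i)|+g)^2\le C_gM$. So $(P_s)$ changes by at most $C_g\sqrt{zM}$.

Put $\lambda_B(n)=\ln n!-n\ln B$. By (2), $|\lambda_B(n)-\lambda_B(n')|\le2\sqrt{B|n-n'|}$ for $n,n'\le B$. With $\phi_s=\sum_{0\le k<R_s}\ln((P_s-k)/m_s)$,

$$\ln W=\sum_s\phi_s-\sum_i\lambda_{b_{s(i)}}(\rho_i)-\sum_j\lambda_{2^{t(j)+1}}(\kappa_j)+\ln2\sum_{\rm pool}X_{ij}\big(s(i)-t(j)-1\big).$$

The last sum, extended to all cells, is constant on $\Omega$. It therefore changes by at most $C_g\sqrt{zM}$.

For uncrowded $s$, take $B=(\Lambda+1)m_s$ and write $\phi_s=\lambda_B(P_s)-\lambda_B(P_s-R_s)+R_s\ln(\Lambda+1)$. Cauchy–Schwarz bounds the changes in all the $\lambda$-terms as required.

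For crowded $s$, all the factors $P_s-k$ with $0\le k<m_s$ lie in $[m_s,2K_s]$. Changing $P_s$ to $P'_s$ moves $\phi_s$ by at most $|P_s-P_s'|$. Changing $R_s$ to $R_s'$ increases it by at most $Y_s(X)\ln(2K_s/m_s)$, because $R'_s-R_s\le Y_s(X)$. ∎

### 3.2 Nearly balanced matrices are nearly logistic

For a matrix $p$ with entries in $[0,1]$, write $\bar p=1-p$ and

$$\mathrm{Imb}(p)=\sum_{i,j,k,l}\big|p_{ij}p_{kl}\bar p_{il}\bar p_{kj}-\bar p_{ij}\bar p_{kl}p_{il}p_{kj}\big|.$$

Call $w$ *logistic* if $w_{ij}=x_iy_j/(1+x_iy_j)$ with $x_i,y_j>0$. These are the maximum-entropy matrices of Barvinok (2010); see also Chatterjee *et al.* (2011).

**Lemma 6.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $p$ have margins $\rho,\kappa$ and total at most $m$, with all $\rho_i\kappa_j\le m$. If $\mathrm{Imb}(p)\le\eta m^2$, then some limit $w$ of logistic matrices has the same margins and satisfies $\|p-w\|_1\le\varepsilon m$.*

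*Proof.* Maximize the sum of the binary entropies of the entries over matrices with the margins of $(1-\tau)p+\tau/2$. The maximizer is interior, hence logistic. Let $w$ be a limit point as $\tau\to0$, and suppose that $\|p-w\|_1>\varepsilon m$. Delete zero rows and columns. Put $u_{ij}=mp_{ij}/(\rho_i\kappa_j)\ge p_{ij}$, and define $u'$ from $w$ in the same way.

*Large values of $u$ carry little mass.* Let $B=2^n$ and $S=\{u>B\}$. Split the rows into $n$ dyadic classes of $\rho_i$ and a last class $\rho_i\le\rho_{\max}/B$. If $(i,j),(k,l)\in S$ have their rows in one class, then $\rho_i\kappa_l\le2m/B$.

Sum over these pairs, using $\bar p_{il}\bar p_{kj}\ge1-p_{il}-p_{kj}$. The first products in $\mathrm{Imb}$ total at least $p(S)^2/(n+1)-4m^2/B$. The second products total at most $\sum_S\rho_i\kappa_j\le m^2/B$. So if $\eta\le1/B$, then

$$p(S)\le\omega(B)m,\qquad\omega(B)=\sqrt{6(n+1)/B}.$$

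The same holds for $w$.

Choose $B_1$ large, then $B_2$ much larger. Delete from $p-w$ the cells with $\max(u,u')>B_2$. The remaining flow has divergence at most $4\omega(B_2)m$. By Lemma 2, its acyclic part has mass at most $\big(4\sqrt{B_1\omega(B_2)}+2\omega(B_1)\big)m$. We are left with a flow $f^\circ$ that has zero margins and mass at least $\varepsilon m/2$. Its density $f_{ij}=m|f^\circ_{ij}|/(\rho_i\kappa_j)$ is at most $B_2$.

*There are many short closed walks.* Give the nodes weights $z_i=\rho_i/m$ and $z_j=\kappa_j/m$, of total at most 2. Define $\mathsf T_{vv'}=f_{vv'}z_{v'}$ on the arcs of $f^\circ$, and zero elsewhere. Let $mo_v$ be the outflow at $v$. Then $\mathsf T$ is $\mathrm{diag}(o/z)$ times a Markov kernel with stationary law $o/\|o\|_1$. Jensen's inequality along the stationary chain gives

$$\sum_v\frac{o_v}{\|o\|_1}(\mathsf T^q\mathbf 1)_v\ge(\|o\|_1/2)^q\quad\text{for all }q.$$

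So the Perron eigenvalue is at least $\varepsilon/4$. The eigenvalues also satisfy $\sum|\lambda|^2\le4B_2^2$, so boundedly many have modulus at least $\varepsilon/8$. By Dirichlet's approximation theorem, any $q_0$ has a bounded multiple $q$ for which all of these have $\operatorname{Re}\lambda^q\ge0$. The others contribute at most $4B_2^2(\varepsilon/8)^{q-2}$ in modulus. Taking $q_0$ large gives

$$\operatorname{tr}\mathsf T^q\ge\tfrac12(\varepsilon/4)^q,\tag{4}$$

with $q$ bounded in terms of $\varepsilon$.

*Short closed walks are balanced.* Give an arc from row to column the weight $u_{ij}$, and its reverse the weight $\bar p_{ij}$. The imbalance $\nabla$ of a closed walk is its weight product minus that of the reversed walk. For $w$ all these imbalances vanish.

Along a walk in $f^\circ$, passing from $w$ to $p$ increases each forward weight and decreases each backward weight. On positive cells $u-u'\ge f$. On negative cells $\bar p\ge1-u/u'\ge f/B_2$. Hence $\nabla\ge B_2^{-q}\prod f$.

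Now divide the two weights of each cell by their sum. This sum is at least 1 everywhere, and at most $B_2+1$ on the walk. A chord with weights $t,1-t$ splits the walk into two paths, with forward and backward products $(a,a')$ and $(b,b')$. We have $a+a'\le1$, $b+b'\le1$ and

$$ab-a'b'=(b+b')\big(at-a'(1-t)\big)+(a+a')\big(b(1-t)-b't\big).$$

By induction, $|\nabla|$ is at most $(B_2+1)^q$ times the sum of the absolute imbalances of the 4-cycles in a fixed quadrangulation. Summing with the weights $\prod z_v$ gives $B_2^{-q}\operatorname{tr}\mathsf T^q\le2q(B_2+1)^q\eta$. For small $\eta$ this contradicts (4). ∎

### 3.3 Randomness within a window of scales

Let $T_s$ be the set of cells with $s(i)=s$ and $|t(j)-s|<g$, so that $|T_s|\le2^{3g/2}m_s$. Given $g$, $\Lambda$ and $\gamma\in(0,1)$, choose an integer $h$ such that $\tau=2^{g+1-h}/\gamma$ satisfies $4\tau2^{3g/2}\le\gamma^3$. Then choose

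$$\ell_1\ll\ell_2\ll\ell_3\ll T\ll J,$$

each large in terms of all earlier parameters, and finally choose $\delta$ small. Constants $C_1$ depend only on $g,\Lambda,\gamma$. Constants $C_2$ may also depend on $\ell_1,\ell_2$, and constants $C_3$ also on $\ell_3$.

Call $s\in[0,L]$ *regular* if it is uncrowded and $\min(2^s,b_s)\ge J^2$. Suppose that the set $\mathcal W$ of regular scales in $[u,u+\ell_1)$ is nonempty. Let $\mathcal B$ be the block of rows of scale at least $u-\ell_2$ and columns of scale below $u+\ell_2$. Within $\mathcal B$, rows of scale at least $u+\ell_3$ and columns of scale below $u-\ell_3$ are *far*. The others are *near*. Let $\mathcal X^u$ be the part of $\mathcal X_\delta$ due to switches that use a near row, and put $E_u=m_{u-\ell_2}+m_{u+\ell_2}$.

**Lemma 7.** *Let $U$ and $V$ contain each row and each column independently, with probabilities $\alpha,\beta\in[\gamma,1]$ respectively. Let $\mathcal F_0$ be generated by $U$, $V$ and the cells outside $\mathcal B\cap(U\times V)$. Then*

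$$\mathbb E\sum_{s\in\mathcal W}\ \sum_{e\in T_s\cap(U\times V)}\big|\mu(X_e=1\mid\mathcal F_0)-\pi(X_e=1)\big|\le C\gamma^3\sum_{s\in\mathcal W}m_s+C_1E_u+C_2\mathcal X^u/A.$$

*Proof.* Put $a=2^u$, $b=b_u$, $m=ab$ and $\sigma=2^{-\ell_2}m$. Then $a,b\ge J$. In $\mathcal B$, row sums are at most $C_2b$ and column sums at most $C_2a$. The total is at most $C_2m$, because the window contains an uncrowded scale.

*Step 1: reduction to logistic matrices.* Restrict $X$ to $\mathcal B\cap(U\times V)$. Replace the far rows by $n$ identical rows with the same sum vector, and do likewise for the far columns. Call the result $Z$. We take $n$ so large that terms of order $1/n$ can be ignored. The margins of $Z$ are $\mathcal F_0$-measurable.

Apply Lemma 1, each pivot being a pair formed by a near row and a near column of $Z$. (If there is no such pair, there is nothing to prove.) Let $p=\mathbb E[Z\mid\mathcal F_q]$. We claim that

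$$\mathbb E\,\mathrm{Imb}(p)\le\big(C_3T^{-1/2}+C_22^{-\ell_3/2}+C_2T/J+C_2\delta\big)m^2+C\mathcal X^u.\tag{5}$$

Terms with two identical rows or columns vanish. By symmetry it suffices to treat terms with $k,l$ near, $i\ne k$ and $j\ne l$.

- Replace each product of conditional means by the conditional mean of the product. This costs three covariances: of cell $(i,j)$ with row $k$ and column $l$, of $(i,l)$ with row $k$, and of $(k,j)$ with column $l$. There are at most $C_3a$ near rows and $C_3b$ near columns. The three kinds of far entries are at most $C_2a/n$, $C_2b/n$ and $C_2m/n^2$. Lemma 1 gives the first term of (5).
- Summed over the identical copies, the products count switchable $2\times2$ submatrices of $X$, except that they do not check for zeros in far cells. The error counts three-edge paths whose middle edge lies in a far row or column. Such an edge has degree product at most $C_22^{-\ell_3/2}m$. This gives the second term.
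- At most $C_2T(a+b)m$ switches meet a pivot row or column. This gives the third term.
- Every other switch preserves the conditioning. The conditional probabilities of its two patterns differ on average by at most $\sum_X|\mu(X)-\mu(X')|$, where $X'$ is the result of that switch. This gives the last two terms.

Construct $p'$ in the same way from an independent matrix $X'$ of law $\pi$, using the same $U,V$. By Jensen's inequality it suffices to bound the expected $\ell_1$-distance between $p$ and $p'$ on the sets $T_s$, $s\in\mathcal W$. These contain at most $C_2m$ cells.

By Lemma 6, (5) and Markov's inequality, we may suppose that $p,p'$ are within $\sigma$ of matrices $w,w'$ that have their respective margins and are limits of logistic matrices. The failure event costs at most $\sigma+C_2\mathcal X^u/A$. The estimates below tolerate arbitrarily small changes of margins, so we treat $w,w'$ as logistic, with parameters $(x,y)$ and $(x',y')$.

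*Step 2: margins.* In $\mathcal B$, the row sums of $X$ and $X'$ differ by at most $b_*=b_{u+\ell_2}\le2^{-\ell_2/2}b$ each. The column sums differ by at most $a_*=2^{-\ell_2}a$ each, and the totals by at most $a_*b_*\le\sigma$.

Sampling multiplies near row sums by $\beta$, near column sums by $\alpha$ and the total by $\alpha\beta$. By their variances, the absolute sampling errors have expected sum at most $C_3m/\sqrt J$. At a further cost of $\sigma$, we may suppose that this sum is at most $\sigma$.

Suppose that we keep $n_r$ rows and $n_c$ columns of $w-w'$, add the other rows into one row, and add the other columns into one column. The resulting *merged* flow has divergence at most

$$2(n_rb_*+n_ca_*)+C\sigma.\tag{6}$$

Call $s\in\mathcal W$ *bad* if $\sum_{T_s}|w-w'|>\gamma^3m_s$. We may suppose that a bad scale exists.

*Step 3: bad scales are light.* Put $c^*=2^{u+\ell_2}$ and $r^*=b_{u-\ell_2}$, which bound the column and row sums. Keep the rows of scale below $u+\ell_2$, and those with an entry above $1/2$ in $w$ or $w'$. The largest entry of every row lies in the column with the largest parameter, so at most $5c^*$ rows are kept. Likewise keep the columns of scale at least $u-\ell_2$ and those with an entry above $1/2$, at most $5r^*$ in all.

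In the rows and columns not kept, replace $w_{ij}$ by $x_iy_j$, and do the same for $w'$. An entry changes by at most $2w_{ij}^2$. These rows have sums at most $b_*$, and these columns at most $a_*$. The total change in each matrix is thus at most $2b_*c^*+2a_*r^*=2E_u$.

By (6), the merged difference has divergence at most $CE_u$. Its signs are those of $\ln(x_i/x'_i)+\ln(y_j/y'_j)$, where merged parameters are added. It is therefore acyclic. Lemma 2 gives $\sum_{T_s}|w-w'|\le C\sqrt{|T_s|E_u}$, so

$$m_s\le C_1E_u\quad\text{for every bad }s.\tag{7}$$

*Step 4: truncated parameters.* Let $s_1\le s_2$ be the first and last bad scales. Put $a_1=2^{s_1-h}$ and $a_2=2^{s_2+h}$. The function $\varphi(\xi)=\sum_i\min(1,\xi x_i)$ is nondecreasing, and $\varphi(\xi)/\xi$ is nonincreasing. For $k=1,2$ define $\xi_k$ and $\lambda_k$ by

$$\varphi(\xi_k)=a_k,\qquad\lambda_k=\sum_j\min(1,y_j/\xi_k).$$

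Then $\xi_1/\xi_2\le a_1/a_2$. Primes denote the same quantities for $w'$.

We have $w_{ij}\ge\frac12\min(1,\xi_kx_i)\min(1,y_j/\xi_k)$. Let $2^v=a_k/2$, and sum over the rows of scale at least $v$ and the columns of scale below $v$, far copies included. As $w$ has the margins of $Z$, the opposite-quadrant identity gives $\frac14a_k(\lambda_k-b_v)\le F_v(X)+m_v$. Since $s_k$ is uncrowded,

$$a_k\lambda_k,\ a_k\lambda'_k\le C_1m_{s_k}.\tag{8}$$

Let $\tilde x_i$ be the point of $[1/\xi_2,1/\xi_1]$ nearest to $x_i$, and $\tilde y_j$ the point of $[\xi_1,\xi_2]$ nearest to $y_j$. Put $\theta=\ln(x_iy_j)$ and $\tilde\theta=\ln(\tilde x_i\tilde y_j)$. Then $\tilde\theta$ lies between 0 and $\theta$. With $\Phi=\tilde\theta-\tilde\theta'$, we claim that the negative parts satisfy

$$\sum_{i,j}\big((w-w')\Phi\big)_-\le C_1E_u.\tag{9}$$

By symmetry, consider the cells with $\theta>\theta'$ and $\tilde\theta<\tilde\theta'$. One of two cases holds.

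(a) $\theta>\tilde\theta$. Then $0\le\tilde\theta<\tilde\theta'\le\theta'$, and the cell contributes at most $(1-w')\theta'\le1$. We have $\xi_1x_i>1$ or $y_j>\xi_2$. We also have both $y'_j>\xi'_1$ and $\xi'_2x'_i>1$. So there are at most $a_1\lambda'_1+a_2\lambda_2$ such cells.

(b) $\theta'<\tilde\theta'$. Then $\tilde\theta<\tilde\theta'\le0$, and the cell contributes at most

$$e^{\theta}e^{\tilde\theta'-\tilde\theta}=\min(1,\xi_2x_i)\min(1,y_j/\xi_1)\,e^{\tilde\theta'}.$$

If $y'_j<\xi'_1$, then $e^{\tilde\theta'}\le\min(1,\xi'_1x'_i)+a_1/a_2$, and these cells contribute at most $2a_1\lambda_1$. Otherwise $x'_i<1/\xi'_2$ and $e^{\tilde\theta'}=\min(1,y'_j/\xi'_2)$, which gives at most $a_2\lambda'_2$.

Now (7) and (8) prove (9).

*Step 5: the scales between $s_1$ and $s_2$.* Merge the rows with both $\xi_2x_i<1$ and $\xi'_2x'_i<1$. Merge the columns with both $y_j<\xi_1$ and $y'_j<\xi'_1$. On the merged flow $f$, the function $\Phi$ is well defined, and it is a row function plus a column function. At most $2a_2$ rows and $\lambda_1+\lambda'_1$ columns are kept. By (6) and (8), the divergence is at most $\omega=C_12^{\ell_1-\ell_2/2}m$.

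Write $f=f^\circ+f^*$ as in Lemma 2. Since $\sum f^\circ\Phi=0$, inequality (9) yields

$$\sum|f^\circ\Phi|\le C_1E_u.\tag{10}$$

Consider a cell of $T_s$ with $s_1\le s\le s_2$. By Step 2, apart from at most $C_1\sigma$ such cells, its column sum lies in $[\gamma c_j/2,c_j]$ in both $w$ and $w'$. In $w$ that sum also lies between $\varphi(y_j)/2$ and $\varphi(y_j)$. Hence $\xi_1/y_j\le\tau$ and $y_j/\xi_2\le\tau$. Replacing $\theta$ by $\tilde\theta$ therefore changes the logistic entry by at most $\tau$, and the same holds for $w'$.

If $|w-w'|\ge4\tau$ at this cell, it follows that its row and column are kept and that $|\Phi|\ge8\tau$. By (10) and Lemma 2, summing over $s\in\mathcal W\cap[s_1,s_2]$,

$$\sum_s\sum_{T_s}|w-w'|\le\sum_s\Big(4\tau|T_s|+2\sqrt{\omega|T_s|}\Big)+C_1(E_u+\sigma).$$

For large $\ell_2$, each bracket is at most $2\gamma^3m_s$. Also $\sigma\le E_u$, and the scales outside $[s_1,s_2]$ are not bad. ∎

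### 3.4 Nodes of very large degree

A few rows may hold a fixed fraction of all the edges. Their entries within a column are then dependent and must be treated together. We use three published results.

- Binary matrices with equal margins are connected by switches (Ryser, 1957).
- A probability vector that satisfies all the binomial identities of a log-linear model is a limit of members of that model (Geiger *et al.*, 2006).
- If positive laws on a finite distributive lattice satisfy $\nu(a\vee b)\nu'(a\wedge b)\ge\nu(a)\nu'(b)$, they can be coupled so that the first sample dominates the second (Holley, 1974).

**Lemma 8.** *For all $R$ and $\varepsilon>0$ there are $\delta,C$ with the following property. Give the columns independent uniform labels in $[0,1]$. Let $q_j$ be the conditional law under $\mu$ of the first $R$ entries of column $j$, given the labels, the $R$ columns of largest degree and the columns of larger label. Let $\pi_j$ be the law of these entries under $\pi$. Then*

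$$\sum_{j:\,c_j\le R}\mathbb E\|q_j-\pi_j\|\le\varepsilon M+C+C\mathcal X_\delta/M.$$

*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$ and $C\to\infty$. The left side is at most $M$, so $M\to\infty$ and $\sum_{X\sim X'}|\mu(X)-\mu(X')|=o(M^2)$.

Pass to a subsequence on which $r_i/M\to\bar r_i$ and $\#\{j:c_j=c\}/M\to\bar n_c$ for all $i$ and $c$. Fix $\omega>0$, and choose $Q\ge R$ with $\sum_{i>Q}\bar r_i<\omega$ and $\sum_{c>Q}c\bar n_c<\omega$. Eventually $Q\,\#\{j:c_j>Q\}\le\omega M$. Let $Q'\to\infty$ so slowly that the *middle* rows $Q<i\le Q'$ hold at most $\omega M$ ones. Only $o(M^2)$ pairs of columns share a row beyond $Q'$.

Fix $\beta\ge\varepsilon/2$. Let $V$ consist of the columns of degree at most $Q$ and label at most $\beta$, other than the $R$ largest. Condition on the middle rows and on the columns outside $V$. Then condition on pivot columns as in Lemma 1, with $T\to\infty$ slowly, and remove them from $V$.

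Each $j\in V$ has a known number $\kappa_j$ of ones outside the middle rows. Let $\mu^j$ be the conditional law of its support $S$ in the first $Q$ rows. Put $z_j(S)=\mu^j(S)(\kappa_j-|S|)!$ for $|S|\le\kappa_j$. Consider the relations

$$z_j(S)z_l(S')=z_j(\tilde S)z_l(\tilde S'),\tag{11}$$

where $(\tilde S,\tilde S')$ arises by moving an element from $S$ to $S'$, and possibly another from $S'$ to $S$. Moving two elements is a single switch. If $j,l$ share no row beyond $Q'$, moving one element is achieved by $\kappa_l-|S'|$ switches and undone by $\kappa_j-|S|+1$ switches. With Lemma 1, it follows that the total violation of (11) has expectation $o(M^2)$.

Let $\nu^x_\kappa(S)\propto\prod_{i\in S}x_i/(\kappa-|S|)!$. We claim that, with probability $1-o(1)$, some $x\in(0,\infty)^Q$ satisfies

$$\sum_{j\in V}\|\mu^j-\nu^x_{\kappa_j}\|\le\omega M/Q.\tag{12}$$

If not, choose realizations with violation $o(M^2)$ for which (12) fails. Take a weak limit of the measures that put mass $1/M$ at each $(\kappa_j,z_j)$. Any two points of its support, equal or not, satisfy (11) exactly.

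For any finite list of support points, the product $\prod_az_a(S_a)$ depends only on $\sum_a\mathbf 1_{S_a}$. To see this, complete the columns with rows of degree one and apply Ryser's theorem. In particular, points with equal $\kappa$ coincide. The resulting vector $(z_\kappa(S))$ satisfies all the binomial identities of the model $y_\kappa\prod_{i\in S}x_i$, so it is a limit of such vectors. This gives (12) for large $M$, a contradiction.

Obtain $x'$ in the same way from an independent matrix $X'$ of law $\pi$, with the same $V$. With probability $1-o(1)$, the first $Q$ row sums of $X$ and $X'$ on $V$ differ by at most $2\omega M$ in total.

Now $\nu^x_\kappa$ is the limit, as $n\to\infty$, of the trace on the first $Q$ sites of a random $\kappa$-subset of $Q+n$ sites. The subset has probability proportional to its weight product, and the extra sites have weight $1/n$. By Newton's inequalities, the inclusion probabilities increase with $\kappa$. A unit change of $\kappa$ therefore moves the mean vector by at most 1 in $\ell_1$. Since $\sum_j(c_j-\kappa_j)\le\omega M$, the mean vectors of $\nu^x_{c_j}$ and of $\nu^{x'}_{c_j}$ have sums over $V$ that differ by $O(\omega M)$, with an absolute constant.

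Order the sites by increasing weight ratio $x_i/x'_i$, keeping the extra sites together. Apply Holley's theorem to sorted tuples. It couples the two subsets for column $j$ so that the first has at least as many points as the second in every final segment. For a segment that does not split the extra sites, the expected surplus summed over $j$ is $O(\omega M)$. Each of the first $Q$ entries is a difference of two such counts.

Hence the conditional laws of the first $R$ entries under $\mu$ and $\pi$ have expected distances summing over $V$ to $O(R\omega M)$. Average over $X'$ and remove the extra conditioning by Jensen's inequality. Given that column $j$ has label $\beta$, the columns of label at most $\beta$ form a $\beta$-random set conditioned to contain $j$. Integrating over $\beta$ bounds the sum in the lemma by $\varepsilon M/2+O(R\omega M/\varepsilon)$. For small $\omega$ this is a contradiction. ∎

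### 3.5 The bound for all networks

Partition the core into *pieces* $P$, and reveal them in a random order that is independent of $X$. Put

$$\Theta(\mu)=\sum_P|P|\;\mathbb E\big\|\mu(X_P\in\cdot\mid\text{order, earlier pieces})-\pi(X_P\in\cdot)\big\|.$$

**Proposition 1.** *For all $g$ and $\varepsilon>0$ there are $\delta,C$ such that, for all degrees and all $A$, some choice of pieces and random order satisfies*

$$\Theta(\mu)\le\varepsilon\bar M+C+C\mathcal X_\delta(\mu)/A\quad\text{for every }\mu.$$

*Proof.* It suffices to obtain $O(\varepsilon)\bar M$ as the first term. Restricting the pieces to a smaller core does not increase $\Theta$, so we may assume $2^{1-g}\le\varepsilon$. Then at most $\varepsilon M$ core cells lie outside all the $T_s$.

Take $\gamma=\varepsilon2^{-3g/2}$, and $\Lambda$ so large that the first term in Lemma 3 is at most $\varepsilon\bar M$. Choose the other parameters as in Section 3.3. After squaring $J$ at most $1/\gamma$ times, we may assume that the scales with $J\le\min(2^s,b_s)<J^2$ have $\sum m_s\le\gamma\bar M$. Their sets $T_s$ then contain at most $\varepsilon\bar M$ cells.

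Let $R=4^gJ$. First reveal the sets $T_s$ with $2^s<J$, one column at a time in random order. They lie in the first $R$ rows and in columns of degree at most $R$. Next reveal the remaining $T_s$ with $b_s<J$, one row at a time in random order. They lie in the $R$ largest columns and in rows of degree at most $R$. Lemma 8 and its transpose, with accuracy $\varepsilon/R$, bound both contributions.

All other pieces are single cells. Give the rows and columns fresh uniform labels, and reveal these cells in decreasing lexicographic order of (row label, column label). A cell contributes at most 1, and also at most $\mu(X_e=1)+\pi(X_e=1)$. The latter bound and Lemma 3 handle the crowded scales.

Only the regular scales remain. Cells whose row or column label is below $\gamma$ contribute at most $2\gamma2^gM$. Suppose that a cell has labels $\alpha,\beta\ge\gamma$. Let $U,V$ be the rows and columns with labels at most $\alpha,\beta$. These are the sets of Lemma 7 conditioned to contain the cell, which costs a factor of at most $\gamma^{-2}$.

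The earlier single cells lie outside $U\times V$. The first two groups of pieces lie outside $\mathcal B$ when $J$ is large. Indeed, the rows of $\mathcal B$ have index at least $2J$, and a scale with $b_s<J$ exceeds every regular scale by at least $\frac23\log_2J$. So $\mathcal F_0$ contains all the earlier pieces, and Lemma 7 applies by Jensen's inequality.

Let the window origins $u$ run through a residue class modulo $\ell_1$, chosen so that $\sum_uE_u\le2\bar M/\ell_1$. A row is near for at most $\ell_2+\ell_3$ windows. The regular scales therefore contribute at most

$$\gamma^{-2}\big(C\gamma^3\bar M+2C_1\bar M/\ell_1+C_3\mathcal X_\delta/A\big).$$

This suffices, because $C_1$ does not depend on $\ell_1$. ∎

**Proposition 2.** *For every $\varepsilon>0$ there is $C$ such that, for all degrees, all $\mu$ and all $A\in(0,M]$,*

$$\mathrm{KL}(\mu)\le\varepsilon\bar M+C+C\mathcal D(\mu)/A.$$

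*Proof.* Laws on $\{0,1\}^P$ at distance $\theta$ have entropies within $|P|\theta+2\sqrt\theta$. The chain rule for $\mu$ and subadditivity for $\pi$ give

$$H_\pi(\mathrm{core})-H_\mu(\mathrm{core})\le\Theta(\mu)+2\sqrt{2^gM\Theta(\mu)}.$$

Couple each of $\mu$ and $\pi$, piece by piece, to the product of the $\pi$-marginals, as in Marton (1986). This gives $X$ of law $\mu$ and $X'$ of law $\pi$ whose cores differ on average in at most $\Theta(\mu)+\Theta(\pi)$ cells.

We have $H(\pi)\le H_\pi(\mathrm{core})+\mathbb E_\pi\ln W$. Lemmas 3–5, with $\delta=1$ in Lemma 3, now give

$$\mathrm{KL}(\mu)\le\big(C2^{-g/4}+C_g\Lambda^{-1/3}\big)\bar M+C_{g,\Lambda}\big(\Theta(\mu)+\Theta(\pi)\big)^{1/4}\bar M^{3/4}+C_g\mathcal D/A.$$

Choose $g$ large, then $\Lambda$ large. By Young's inequality, the middle term is at most $\varepsilon\bar M/4+C(\Theta(\mu)+\Theta(\pi))$. Apply Proposition 1 with sufficiently fine accuracy, noting that $\mathcal X_\delta(\pi)=0$. ∎

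*Proof of Theorem 1.* Take $\varepsilon\le1/4$ and $M\ge C/\varepsilon$ in Proposition 2. If $\mathrm{KL}(\mu)\ge76\varepsilon M$, choose $A=\mathrm{KL}(\mu)/(L+1)$. This is at most $M$, because $|\Omega|\le M!$. We obtain

$$\mathcal D(\mu)\ge\frac{\mathrm{KL}(\mu)^2}{2C(L+1)}.$$

Run every switch at rate 1 in continuous time. Then $\frac{d}{dt}\mathrm{KL}=-\mathcal D$, so $\mathrm{KL}\le76\varepsilon M$ by time $t=C(L+1)/(\varepsilon M)$.

The law at that time is a mixture of the $\mu_k$, with Poisson weights of mean $n=t\binom M2=O_\varepsilon(M\ln M)$. These weights have entropy at most $\ln(e(n+1))$, and they give mass at least $1/2$ to $k\le2n$. Since $\mathrm{KL}(\mu_k)$ is nonincreasing,

$$\mathrm{KL}(\mu_k)\le152\,\varepsilon M+2\ln(e(n+1))\qquad(k\ge2n).$$

Rescaling $\varepsilon$ proves the first assertion.

For the overlap, take $A=M/(L+1)$, so that $\bar M=19M$. Let $\nu_\lambda\propto e^{\lambda\,\mathrm{ov}}\pi$. If $e^{2|\lambda|}\le1+\delta$, then $\mathcal X_\delta(\nu_\lambda)=0$.

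Let $O_s$ count the edges shared with $G$ in pool cells of row scale $s$. Each can be switched with all but $4\cdot2^{-g}m_s$ of these edges. Each of the at most $m_s$ possible shared edges is created by at most $2\cdot2^{-g}m_s$ switches. A switch changes $\nu_\lambda$ by a factor of at most 2, so double counting gives $\mathbb E_{\nu_\lambda}O_s^2\le8\cdot2^{-g}m_s^2$. For large $g$, the pool thus contributes at most $\varepsilon M/2$ to the mean overlap.

On the core, the means under $\nu_\lambda$ and $\pi$ differ by at most $\Theta(\nu_\lambda)$. By Proposition 1 there is therefore $\lambda_0=\lambda_0(\varepsilon)>0$ such that $|\mathbb E_{\nu_\lambda}\mathrm{ov}-\overline{\mathrm{ov}}|\le\varepsilon M$ for $|\lambda|\le\lambda_0$ and large $M$. Integrating in $\lambda$ gives $\mathbb E_\pi e^{\lambda_0|\mathrm{ov}-\overline{\mathrm{ov}}|}\le2e^{\lambda_0\varepsilon M}$. By the variational formula for relative entropy, every law $\mu$ satisfies

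$$\mathbb E_\mu|\mathrm{ov}-\overline{\mathrm{ov}}|\le\varepsilon M+(\mathrm{KL}(\mu)+\ln2)/\lambda_0.\tag{13}$$

Apply the first assertion with accuracy $\lambda_0\varepsilon$, and rescale $\varepsilon$. ∎

### 3.6 Optimality and comparison with the mean-field bound

*Proof of Theorem 2.* Let $n$ be large and $S=2^{3n}$. For $u=0,\dots,n-1$ in turn, place along the diagonal $q$ blocks with $2^{n+u}$ rows and $2^{2n-u}$ columns. Fill each block in a chessboard pattern. Put ones in all cells above the blocks and zeros in all cells below them. Then

$$M=\tfrac12q^2nS+q^2S\sum_{u<u'}2^{u-u'}\in\big[\tfrac12q^2nS,\ \tfrac32q^2nS\big].$$

So $d\to0$, and $\ln M\le3n$ for large $n$.

Each cut between consecutive blocks has a full quadrant opposite an empty one, and the margins force both. Hence only the diagonal blocks vary in $\Omega$. By symmetry, each of their cells has probability $1/2$ under $\pi$. Thus $\overline{\mathrm{ov}}=M-qnS/4$.

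A step can succeed only if both edges lie in one block, which has probability at most $qnS^2/(4M^2)$. A success removes at most two edges of $G$. For $k\le M^2/(4S)$, the expected loss is at most $qnS/8$. The remaining gap is at least $qnS/8\ge M/(12q)$. Finally, $M^2/(4S)\ge q^2nM/8\ge q^2M\ln M/24$. ∎

By (13), these networks also have $\mathrm{KL}(\mu_k)\ge c(q)M$ in the same range of $k$, for some $c(q)>0$ and large $M$. So the order $M\ln M$ is optimal in both assertions of Theorem 1 when $\varepsilon$ is small and fixed.

## 4 CONCLUSIONS

At a small fixed accuracy per edge, the worst-case number of switching-steps over all bipartite networks is $\Theta(M\ln M)$. This holds for the Jaccard index and for the relative entropy of the whole output. The order suggested by the mean-field formula (1) is therefore valid for all degrees, although its constant is not. Theorem 2 shows that $C(\varepsilon)$ must grow at least as fast as a constant times $\varepsilon^{-2}$. We do not know whether that rate is also sufficient.

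## REFERENCES

Barvinok,A. (2010) On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. *Adv. Math.*, **224**, 316–339.

Chatterjee,S. *et al.* (2011) Random graphs with a given degree sequence. *Ann. Appl. Probab.*, **21**, 1400–1435.

Ciriello,G. *et al.* (2012) Mutual exclusivity analysis identifies oncogenic network modules. *Genome Res.*, **22**, 398–406.

Diaconis,P. *et al.* (2001) Statistical problems involving permutations with restricted positions. *IMS Lecture Notes Monogr. Ser.*, **36**, 195–222.

Fu,W. *et al.* (2026) Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

Gao,F. and Quastel,J. (2003) Exponential decay of entropy in the random transposition and Bernoulli–Laplace models. *Ann. Appl. Probab.*, **13**, 1591–1600.

Geiger,D. *et al.* (2006) On the toric algebra of graphical models. *Ann. Stat.*, **34**, 1463–1492.

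Gobbi,A. *et al.* (2014) Fast randomization of large genomic datasets while preserving alteration counts. *Bioinformatics*, **30**, i617–i623.

Goel,S. (2004) Modified logarithmic Sobolev inequalities for some models of random walk. *Stoch. Process. Appl.*, **114**, 51–79.

Holley,R. (1974) Remarks on the FKG inequalities. *Commun. Math. Phys.*, **36**, 227–231.

Kannan,R. *et al.* (1999) Simple Markov-chain algorithms for generating bipartite graphs and tournaments. *Random Struct. Algorithms*, **14**, 293–308.

Kortchemski,A. *et al.* (2026) Macroscopic cutoff for a constrained switch chain. arXiv:2612.19353.

Marton,K. (1986) A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, **32**, 445–446.

Milo,R. *et al.* (2003) On the uniform generation of random graphs with prescribed degree sequences. arXiv:cond-mat/0312028.

Montanari,A. (2008) Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, **19**, 385–403.

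Raghavendra,P. and Tan,N. (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. In: *Proceedings of SODA 2012*, pp. 373–387.

Robertson,S.J. (2026) Mixing times of switch chains via high-dimensional expansion. arXiv:2610.09506.

Ryser,H.J. (1957) Combinatorial properties of matrices of zeros and ones. *Can. J. Math.*, **9**, 371–377.

Tikhomirov,K. and Youssef,P. (2024) Regularized modified log-Sobolev inequalities and comparison of Markov chains. arXiv:2206.12477.
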